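# Simulation-based Inference with a Moving Support: The Price of an Unknown Boundary

Claude

*Autonomous unpublished manuscript*

## Abstract

Simulation-based inference (SBI) is often applied to models whose support moves with the parameter. Jiang, Wang and Yang (2025) adapt their score-based Langevin sampler to such models in two ways, one that uses the support and one that does not. We determine how well any method can do in each situation, given $n$ i.i.d. observations in $\mathbb R^p$, $p\ge2$, and $N$ adaptively simulated observations. The loss is the total variation distance to the posterior, averaged over the prior. We consider densities that jump across the graph of a function, where every parameter moves the graph smoothly and the density may be rough in the directions along it.

If the boundary is known, the minimax error is of order $(n+N)^{-1/3}+n^{-1/2}$, so consistency requires no simulation. If it is only known to be $\beta$-Hölder, the minimax error is of order $\min\{1,nN^{-\beta/(\beta+p-1)}\}+n^{-1/2}$, so consistency requires $N\gg n^{1+(p-1)/\beta}$. For convex and monotone boundaries the thresholds are $n^{(p+1)/2}$ and $n^p$. The upper bounds hold for any prior and any fixed parameter dimension. The lower bounds are proved for a scalar parameter with a uniform prior.

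The thresholds follow from a reduction that is valid for every class of bounded boundaries. In a shift model with exponential noise, any consistent posterior approximation can be converted, using $O(n\log n)$ more simulations, into an estimate of the whole boundary that is accurate to $o(1/n)$ on most of its domain.

## 1 Introduction

Many structural models impose hard constraints on their output. A job cannot leave a queue before its minimal service time has passed, and a firm cannot operate below its cost frontier. The constraint moves with the parameter, and the density jumps where it binds. With $n$ observations the posterior then has width of order $1/n$ and is not approximately Gaussian (Ibragimov and Has'minskii, 1981; Hirano and Porter, 2003; Chernozhukov and Hong, 2004).

When the likelihood is intractable, one turns to simulation-based inference (Cranmer et al., 2020). The method of Jiang, Wang and Yang (2025), henceforth JWY, learns the score of one observation, subtracts its simulated mean, and sums the result over the data inside a Langevin sampler. For regular models, their analysis calls for a training table of order $n$, and for order $n\log n$ draws per parameter value in the debiasing step.

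Their first benchmark, the M/G/1 queue, has a moving support and falls outside this analysis. They offer two remedies. One reweights the training loss and needs the support to be known. The other adds Gaussian noise to the data and needs no such knowledge. Neither comes with a bound on the posterior error. This raises the question of whether the nearly linear budget can be extended to such models, by these remedies or by any others.

In this paper we answer the question for models in which every parameter moves the boundary (Assumptions 1 and 2). With a known boundary, the budget can be reduced to zero. With an unknown boundary from a standard nonparametric class, it must be polynomially larger than $n$. In both cases we find the order of the minimax error for every budget $N$. The upper bounds allow any prior and any fixed parameter dimension, and the matching lower bounds use a scalar parameter with a uniform prior.

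The analysis has two components. The first is a procedure that uses no score network. At the scale $1/n$, the score affects the posterior only through its mean, and this mean can be estimated from the observations near the boundary. An error in the mean is multiplied by $n$ but acts over a distance $1/n$, so it does not accumulate.

The second is a reduction from boundary estimation to posterior approximation. A posterior for one scalar looks much simpler than a function of $p-1$ variables, and one might hope to get the first without the second. We show that this is impossible. We plant one artificial observation in simulated datasets, lower it gradually, and record the height at which the reported posterior starts to react. A projection inequality shows that an accurate procedure can react falsely on only a very small set of planted points. The recorded heights therefore trace out the boundary.

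Section 2 introduces the model and the loss. Section 3 describes the procedure, and Section 4 states the theoretical results. Section 5 derives the rates for three classes of boundaries, and Section 6 discusses limitations. Related work and all proofs are in the appendix.

## 2 Background and Preliminary Results

We observe $\mathbf X_n=(X_1,\dots,X_n)$, drawn i.i.d. from $P_{\theta^*}$, where $n\ge2$ and $\theta^*\in\Theta=[0,1]^d$ has a known prior $\pi$. The posterior is denoted by $\pi_n$. We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_1$ for the $L^1$ norm of a function. All functions are assumed measurable.

### 2.1 Challenges posed by a moving support

The score-matching objective of JWY rests on an integration by parts in $\theta$, which acquires a boundary term when the support moves. Their Appendix B.2 removes this term either with a weight function, following Yu et al. (2019), or by noise injection.

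A second difficulty is that the score no longer has mean zero, so it cannot be debiased by centering. JWY therefore do not combine the weight function with single-observation training, because the errors could accumulate over the sample (their Appendix D.1.1).

### 2.2 Models, procedures and loss

Let $q=p-1\ge1$ and write $x=(u,y)\in[0,1]^q\times[0,\infty)$. Densities are taken with respect to the probability measure $\mu(du,dy)=e^{-y}\,du\,dy$. For $b:[0,1]^q\to[0,2]$, put $S(b)=\{(u,y):y\ge b(u)\}$. Then

$$
e^{-2}\|b-b'\|_1\le\mu\big(S(b)\triangle S(b')\big)\le\|b-b'\|_1. \tag{1}
$$

The distribution $P_\theta$ has density

$$
p_\theta(u,y)=f_\theta(u,y)\,\mathbf 1\{y\ge g_\theta(u)\}.
$$

Fix a known constant $L\ge10$.

**Assumption 1 (Interior density).** The function $f_\theta(u,y)$ is defined on the whole sample space, takes values in $[1/L,L]$, and is $L$-Lipschitz in $y$. The score $\nabla_\theta\log f_\theta$ is bounded by $L$ and is $L$-Lipschitz in $\theta$.

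**Assumption 2 (Moving boundary).** We have $0\le g_\theta\le2$. The velocity $\nabla_\theta g_\theta(u)$ is bounded by $L$ and is $L$-Lipschitz in $\theta$. Moreover, $\|g_\theta-g_{\theta'}\|_1\ge\|\theta-\theta'\|/L$ for all $\theta,\theta'$.

Neither assumption requires any smoothness in $u$.

A *procedure* sees $\mathbf X_n$ and makes at most $N$ simulator calls. Each call returns one independent draw from $P_\theta$, at a parameter $\theta$ that may depend on everything seen so far. The procedure may be randomized, and it returns a distribution $\widehat\pi$ on $\Theta$. Its *risk* is $\mathbb E\,d_{\rm TV}(\widehat\pi,\pi_n)$. The expectation is over $\theta^*\sim\pi$, the data, the simulations and the randomization.

The interior density $f$ is always unknown. We consider two minimax risks over the models that satisfy Assumptions 1 and 2.

- $\mathcal R_{\rm known}(n,N)$ is the minimax risk when the procedure is given $g$.
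- $\mathcal R_{\mathcal G}(n,N)$ is the minimax risk when it is only told that every $g_\theta$ lies in $\mathcal G+[0,1]$. Here $\mathcal G$ is a nonempty class of functions $[0,1]^q\to[0,1]$, and $\mathcal G+[0,1]$ consists of its members plus constants in $[0,1]$.

For the upper bound on $\mathcal R_{\mathcal G}$ we control the size of $\mathcal G$.

**Assumption 3 (Entropy).** There are $\gamma,L_{\mathcal G}>0$ such that, for every $\eta\in(0,1]$, the class $\mathcal G$ has an $\eta$-net in $L^1$ with at most $\exp(L_{\mathcal G}\eta^{-\gamma})$ elements.

Constants $c,C$ may change from line to line. They depend only on $(d,q,L)$ and, where Assumption 3 is used, on $(\gamma,L_{\mathcal G})$.

### 2.3 The mean of the score

The following standard identity replaces the mean-zero property. It says that the mean score equals the rate at which the moving boundary sweeps up probability.

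**Lemma 1.** Under Assumptions 1 and 2, the mean score $m(\theta)=\mathbb E_\theta[\nabla_\theta\log f_\theta(X)]$ satisfies

$$
m(\theta)=\int\nabla_\theta g_\theta(u)\,f_\theta\big(u,g_\theta(u)\big)\,e^{-g_\theta(u)}\,du,
$$

and $m$ is $C$-Lipschitz.

*Proof.* Differentiate $\int\!\int_{g_\theta(u)}^\infty f_\theta(u,y)e^{-y}\,dy\,du=1$ under the outer integral. Each factor in the resulting formula is bounded and Lipschitz in $\theta$. ∎

## 3 Posterior Approximation at a Moving Boundary

The procedure has three steps. It localizes the parameter, approximates the boundary locally, and estimates the mean score.

### 3.1 Localization scheme

Given a sample of size $M$ with empirical measure $\mathbb P_M$, we compare sets by the excess-mass criterion (Hartigan, 1987; Polonik, 1995)

$$
\Gamma(A)=\mu(A)-4L\,\mathbb P_M(A). \tag{2}
$$

To estimate an unknown boundary $g_t$ from $M$ simulations at $t$, we minimize $\Gamma(S(b))$ over a smallest $M^{-1/(1+\gamma)}$-net of $\mathcal G+[0,1]$. We call the minimizer $\widehat g_t$.

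Let $\mathcal T_k=2^{-k}\mathbb Z^d\cap\Theta$, and let $r=2^{-K}$ be the largest power of two not exceeding $n^{-3/4}$. Start from $\vartheta_0=0$. At level $k=1,\dots,K$, the candidates are the points $t\in\mathcal T_k$ with $\|t-\vartheta_{k-1}\|_\infty\le3C_2\,2^{-k}$, where $C_2\ge1$ is fixed in Appendix B.2.

Each candidate is represented by a set. This set is $S(g_t)$ if the boundary is known. Otherwise it is $S(\widehat g_t)$, computed from

$$
M_k=\big\lceil C(2^{k(1+\gamma)}+2^k\log n)\big\rceil
$$

new simulations. We let $\vartheta_k$ be the candidate whose set minimizes (2) on the *observed* data. The output is $\vartheta=\vartheta_K$, together with the box

$$
B_\vartheta=\{\theta\in\Theta:\|\theta-\vartheta\|_\infty\le C_2r\}.
$$

### 3.2 Local approximation of the boundary

If the boundary is known, set $b_\theta=g_\theta$ and $v=\nabla_\theta g_\vartheta$.

Otherwise, let $\rho=N^{-1/(1+\gamma)}$ and $M=\lfloor N/(2d+4)\rfloor$. Estimate the boundary at $\vartheta$ and at $d$ points $\vartheta\pm\sqrt\rho\,e_j\in\Theta$, one for each coordinate, using $M$ new simulations at each point. Let $v(u)$ be the vector of difference quotients, projected onto the ball of radius $L$. Let $b_\theta$ be $\widehat g_\vartheta+v^T(\theta-\vartheta)$, clipped to $[0,2]$.

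### 3.3 Estimating the mean score

Motivated by Lemma 1, we estimate the mean score from a sample $(U_j,Y_j)_{j\le M}$ by

$$
\widehat m=\frac1{M\delta}\sum_{j=1}^M v(U_j)\,\mathbf 1\{Y_j\le b_\vartheta(U_j)+\delta\}. \tag{3}
$$

The sample and the bandwidth $\delta$ are as follows.

| Situation | Sample used in (3) | Bandwidth $\delta$ |
|---|---|---|
| Known boundary, $N\le n$ | the observed data | $n^{-1/3}$ |
| Known boundary, $N>n$ | $N$ simulations at $\vartheta$ | $N^{-1/3}$ |
| Unknown boundary | $\lfloor N/(2d+4)\rfloor$ new simulations at $\vartheta$ | $N^{-1/3}+\sqrt\rho$ |

> **Algorithm 1 (Posterior approximation at a moving boundary).**
>
> **Input:** prior $\pi$, data $\mathbf X_n$, budget $N$, and either $g$ or $\mathcal G$.
>
> 1. **Localization:** compute $\vartheta$ and $B=B_\vartheta$.
> 2. **Boundary:** compute $v$ and $(b_\theta)_{\theta\in B}$.
> 3. **Mean score:** compute $\widehat m$ from (3).
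>
> **Return**
> $$
> \widehat\pi(d\theta)\propto e^{\,n\widehat m^T\theta}\,\mathbf 1\{\theta\in B\}\prod_{i=1}^n\mathbf 1\{Y_i\ge b_\theta(U_i)\}\;\pi(d\theta). \tag{4}
> $$
> If the right-hand side vanishes, return $\pi$.

## 4 Theoretical Results

We begin with the situation of JWY's first remedy.

**Theorem 1 (Known boundary).** Suppose Assumptions 1 and 2 hold. For every prior and every $N\ge0$, Algorithm 1 with known $g$ satisfies

$$
\mathbb E\,d_{\rm TV}(\widehat\pi,\pi_n)\le C\big\{(n+N)^{-1/3}+n^{-1/2}\big\}.
$$

If $d=1$, the prior is uniform and $n$ exceeds a universal constant, then for every $N\ge0$ and every $\mathcal G$,

$$
\mathcal R_{\rm known}(n,N)\ge c\big\{(n+N)^{-1/3}+n^{-1/2}\big\},\qquad \mathcal R_{\mathcal G}(n,N)\ge c\,n^{-1/2}.
$$

The proof is in Appendices B.2 and B.3. The first term is the cost of estimating the mean score. The second comes from the fluctuations of the score around its mean, which cannot be learned when $f$ is rough in $u$. With $N=0$ the error is already of order $n^{-1/3}$, and simulations improve this order only between $N\asymp n$ and $N\asymp n^{3/2}$.

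We next turn to the situation of the second remedy.

**Theorem 2 (Unknown boundary).** Suppose Assumptions 1–3 hold and $g_\theta\in\mathcal G+[0,1]$ for all $\theta$. There is a constant $C_0$ such that, for every prior and every $N\ge C_0n^{1+\gamma}$, Algorithm 1 makes at most $N$ calls and has risk at most $C\{nN^{-1/(1+\gamma)}+n^{-1/2}\}$. Consequently, for every $N\ge1$,

$$
\mathcal R_{\mathcal G}(n,N)\le C\Big(\min\big\{1,\,nN^{-1/(1+\gamma)}\big\}+n^{-1/2}\Big).
$$

The proof is in Appendix B.2. Algorithm 1 pays for an estimate of the entire boundary, although only a few observations lie close to it. Our main lower bound shows that this cost cannot be avoided.

For $h\in\mathcal G$, consider the *shift model*

$$
Y=\theta+h(U)+W,\qquad U\sim{\rm Unif}[0,1]^q,\quad W\sim{\rm Exp}(1),\quad\theta\sim{\rm Unif}[0,1], \tag{5}
$$

with $U$, $W$ and $\theta$ independent. It satisfies Assumptions 1 and 2 with $f_\theta=e^{\theta+h(u)}$ and $g_\theta=\theta+h$. Everything in it is known except $h$. Let $\mathcal S_{\mathcal G}(n,N)$ be the minimax risk over these models. For $d=1$ and the uniform prior, $\mathcal S_{\mathcal G}\le\mathcal R_{\mathcal G}$.

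We compare $\mathcal S_{\mathcal G}$ with the minimax risk of estimating the boundary at resolution $1/n$,

$$
\mathcal B_{\mathcal G}(n,M)=\inf_{\widehat h}\,\sup_{h\in\mathcal G}\,\mathbb E\int\min\big\{1,\,n|\widehat h(u)-h(u)|\big\}\,du.
$$

The infimum is over possibly randomized estimators based on $M$ draws from (5) at $\theta=0$.

**Theorem 3 (Equivalence with boundary estimation).** There is a universal constant $C$ such that, for every class $\mathcal G$ of functions $[0,1]^q\to[0,1]$, every $n\ge2$ and every $N\ge0$:

(i) $\ \mathcal B_{\mathcal G}\big(n,\,N+\lceil20n\log n\rceil\big)\le C\big\{\mathcal S_{\mathcal G}(n,N)+1/n\big\}$;

(ii) $\ \mathcal S_{\mathcal G}(n,N)\le C\kappa\log(e/\kappa)$, where $\kappa=\max\{\mathcal B_{\mathcal G}(n,N),1/n\}$.

The proof is in Appendix B.4. The theorem uses no smoothness, shape or entropy condition, and its constant does not depend on the dimension $q$. Up to $O(n\log n)$ additional calls, the posterior in (5) can be approximated consistently if and only if the boundary can be learned to within $o(1/n)$ outside a set of vanishing measure.

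**Remark 1 (Scope of the lower bound).** Part (i) applies to every procedure that is not given $h$. This includes noise injection at any level, sequential proposals and any network architecture. It also covers the localization step of JWY, which reuses random seeds at different parameters and differentiates the simulator in $\theta$. In (5), changing $\theta$ only translates the output, so these operations reveal nothing beyond one draw per seed. The bound does not cover procedures that inspect or choose the latent variables.

## 5 Examples

We apply the results to three classes of functions $[0,1]^q\to[0,1]$:

- the functions of $\beta$-Hölder norm at most one, for some $\beta>0$;
- the convex functions;
- the functions that are nondecreasing in each coordinate.

They satisfy Assumption 3 with $\gamma=q/\beta$, $\gamma=q/2$ and $\gamma=q$, respectively (Kolmogorov and Tikhomirov, 1959; Guntuboyina and Sen, 2013; Gao and Wellner, 2007).

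**Theorem 4 (Minimax rates).** Let $\mathcal G$ be one of these classes, let $d=1$, and let the prior be uniform. For all $n$ exceeding a universal constant and all $N\ge1$,

$$
\mathcal R_{\mathcal G}(n,N)\asymp\min\big\{1,\,nN^{-1/(1+\gamma)}\big\}+n^{-1/2}.
$$

The constants depend only on $q$, $L$ and the class. In particular, $\mathcal R_{\mathcal G}(n,N_n)\to0$ if and only if $N_n/n^{1+\gamma}\to\infty$.

The proof is in Appendix B.5. In terms of the data dimension $p$, Theorems 1 and 4 give the following.

| Knowledge of the boundary | Minimax error, apart from $n^{-1/2}$ | Budget for consistency |
|---|---|---|
| Known | $(n+N)^{-1/3}$ | $N=0$ suffices |
| $\beta$-Hölder | $\min\{1,nN^{-\beta/(\beta+p-1)}\}$ | $N\gg n^{1+(p-1)/\beta}$ |
| Convex | $\min\{1,nN^{-2/(p+1)}\}$ | $N\gg n^{(p+1)/2}$ |
| Monotone | $\min\{1,nN^{-1/p}\}$ | $N\gg n^{p}$ |

For example, let $Y$ be the completion time of a job with features $U$, and suppose the minimal service time $\theta+h(U)$ is only known to increase with each feature. Then any method that uses $O(n^p)$ simulations has worst-case error bounded away from zero, although the parameter is a single number.

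## 6 Discussion

The nearly linear budget of JWY's regular theory cannot be extended to the unknown boundaries of Section 5. This does not contradict their theorems, which exclude such models. When the boundary is known and Assumptions 1 and 2 hold, the mean score is all that has to be learned, and its estimation error does not accumulate with $n$.

Our upper bounds require every parameter to move the support. They do not cover the full M/G/1 model, in which the arrival rate leaves the support fixed. The lower bounds remain valid for any larger class of models that contains ours. Matching upper bounds for mixed models, and for jumps inside the support, are natural next steps.

There are three further limitations. First, our upper bounds are averaged over the prior. Second, we count only simulator calls, and minimizing (2) over a net can be computationally expensive. Third, the loss measures the distribution that a trained procedure reports. The law of a single draw, averaged over the simulations, is a weaker target that we do not study. We also do not know whether the logarithm in Theorem 3(ii) is necessary.

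# Appendix

Appendix A reviews related work. Appendix B contains the proofs, with auxiliary lemmas collected in Appendix B.6.

## A Review of Related Work

**Theory for SBI.** The guarantees of JWY, Khoo et al. (2025) and Jiang et al. (2026) concern regular likelihoods. Those of Frazier et al. (2024) concern asymptotically normal summaries. Gerber and Polyanskiy (2022) give minimax trade-offs between observed and simulated samples for testing two hypotheses, and show that testing is possible without estimating the distributions. Theorem 3 shows that a posterior at a moving boundary admits no comparable shortcut. We are not aware of earlier minimax simulation bounds for such posteriors.

**Non-regular models.** The limiting form of the posterior, an exponential tilt restricted by the constraints that the data impose, is classical (Ibragimov and Has'minskii, 1981; Hirano and Porter, 2003; Chernozhukov and Hong, 2004). Formula (4) is modeled on it. Kleijn and Knapik (2012) obtain an exponential limit with an unknown density in univariate models, which anticipates the qualitative message of Theorem 1. Fan and Park (2024) construct asymptotically normal minimum-distance estimators under a moving support. Gupta et al. (2022) analyze noise injection for location estimation with a known density.

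**Boundary estimation.** The rate $N^{-1/(1+\gamma)}$ for estimating a support, and the hypercubes used in Appendix B.5, are standard (Korostelev and Tsybakov, 1993; Korostelev et al., 1995; Mammen and Tsybakov, 1995). Reiß and Selk (2017) show that linear functionals of a boundary can be estimated faster than the boundary itself. By Theorem 3, the posterior of a shift does not share this advantage.

## B Proofs

We use the following elementary fact several times. If $\nu$ is a probability density and $w\ge0$ has a finite positive integral, then

$$
d_{\rm TV}\Big(\nu,\;w\big/\textstyle\int w\Big)\le\int|w-\nu|. \tag{6}
$$

### B.1 A local approximation

**Proposition 1.** Suppose Assumptions 1 and 2 hold. Let $B\subset\Theta$ be a box and let $\pi$ be a prior on $B$. Let $b_\theta:[0,1]^q\to[0,2]$ be nonrandom functions with $\sup_{\theta\in B}\|b_\theta-g_\theta\|_1\le a$.

Suppose either that $\widehat m$ is nonrandom, or that $b=g$ and $\widehat m$ is a possibly randomized statistic. Suppose also that $\mathbb E_\theta\|\widehat m-m(\theta)\|^2\le\varepsilon^2$ for all $\theta\in B$. Then the distribution (4) satisfies

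$$
\mathbb E\,d_{\rm TV}(\widehat\pi,\pi_n)\le C\big(na+n^{-1/2}+{\rm diam}\,B+\varepsilon\big).
$$

*Proof.* We may assume $na\le1/(2L)$, since otherwise the bound is trivial.

**Step 1: changing the support.** Put $p'_\theta=f_\theta\mathbf 1_{S(b_\theta)}$. By (1), $\int|p'_\theta-p_\theta|\,d\mu\le La$. Telescoping gives

$$
\int\Big|\prod_ip'_\theta(x_i)-\prod_ip_\theta(x_i)\Big|\,d\mu^n\le nLa(1+La)^{n-1}\le Cna.
$$

Let $\mathbb P$ be the joint law of $(\theta^*,\mathbf X_n)$. Let $\mathbb P'$ be the law proportional to $\pi(d\theta)\prod_ip'_\theta(x_i)\mu(dx_i)$, and let $\pi_n'$ be its posterior. By (6), $d_{\rm TV}(\mathbb P,\mathbb P')\le Cna$.

Comparing the two joint laws and their data marginals gives $\mathbb E\,d_{\rm TV}(\pi_n,\pi'_n)\le2d_{\rm TV}(\mathbb P,\mathbb P')$. Therefore

$$
\mathbb E\,d_{\rm TV}(\widehat\pi,\pi_n)\le\mathbb E'd_{\rm TV}(\widehat\pi,\pi'_n)+Cna.
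$$

**Step 2: a center with exponential tails.** Under $\mathbb P'$, given $\theta^*$, the data are i.i.d. on $S=S(b_{\theta^*})$ with density between $1/(2L)$ and $2L$.

Let $\widetilde\theta$ minimize $\Gamma(S(g_t))$ over $t$ in a maximal $1/n$-separated subset of $B$. Write $D_t=\mu(S(g_t)\triangle S)$. By (1) and Assumption 2,

$$
e^{-2}\big(\|t-\theta^*\|/L-a\big)\le D_t\le L\|t-\theta^*\|+a.
$$

At most $(1+2j)^d$ points of the subset lie within $j/n$ of $\theta^*$. Hence $\sum_te^{-cnD_t/2}\le C$, where $c$ is the constant in Lemma 2. Applying that lemma at level $s/n$, for $s\ge L+1$, gives $\mathbb P'(nD_{\widetilde\theta}>C_1s)\le Ce^{-c's}$.

Put $H(t)=n\|t-\widetilde\theta\|$. It follows that $\mathbb E'e^{4c_0H(\theta^*)}\le C$ for some constant $c_0>0$.

**Step 3: replacing the score by its mean.** Define

$$
\Delta=\sup_{t\in B}\Big\|\frac1n\sum_i\nabla\log f_t(X_i)-\widehat m\Big\|.
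$$

Since $B$ is convex, $\widehat\pi$ is proportional to $e^{\phi}\pi'_n$ for a function $\phi$ with $|\phi|\le\Delta H$.

If $\Delta\le c_0$, then $|e^\phi-1|\le\Delta He^{c_0H}\le c_0^{-1}\Delta e^{2c_0H}$, and we apply (6). If $\Delta>c_0$, we bound the total variation distance by $1\le\Delta/c_0$. In both cases,

$$
d_{\rm TV}(\widehat\pi,\pi'_n)\le c_0^{-1}\Delta\int e^{2c_0H}\,d\pi'_n.
$$

The Cauchy–Schwarz and Jensen inequalities, together with Step 2, give $\mathbb E'd_{\rm TV}(\widehat\pi,\pi'_n)\le C(\mathbb E'\Delta^2)^{1/2}$.

Finally,

$$
\Delta\le\Big\|\frac1n\sum_i\nabla\log f_{\theta^*}(X_i)-m(\theta^*)\Big\|+L\,{\rm diam}\,B+\|\widehat m-m(\theta^*)\|.
$$

Under $\mathbb P'$ and given $\theta^*$, the summands are i.i.d. and bounded, with mean $m(\theta^*)+O(a)$. The last term has second moment at most $\varepsilon^2$, because either $\widehat m$ is nonrandom or $\mathbb P'=\mathbb P$. Thus $(\mathbb E'\Delta^2)^{1/2}\le C(n^{-1/2}+a+{\rm diam}\,B+\varepsilon)$. ∎

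### B.2 Proof of the upper bounds in Theorems 1 and 2

For the analysis, suppose that the simulations for every grid point and every step are drawn in advance, independently of the data. The algorithm reads only those it needs. This does not change the law of its output.

**Part 1: localization.** In the unknown case, apply Lemma 3 with a sufficiently large constant in $M_k$ and take a union bound over all levels and grid points. Outside an event of probability $C/n$, every estimate at level $k$ satisfies $\|\widehat g_t-g_t\|_1\le2^{-k}$. We condition on such estimates. In the known case the same bound holds trivially.

Fix $\theta^*$, and let $t_k$ be a nearest point of $\mathcal T_k$. The set representing $t_k$ differs from $S(g_{\theta^*})$ by $\mu$-measure at most $\tau_k=(L\sqrt d+1)2^{-k}$.

Apply Lemma 2 to the sets of all points of $\mathcal T_k$. Outside an event of probability $(|\mathcal T_k|+1)e^{-cn2^{-k}}$, every set that differs from $S(g_{\theta^*})$ by more than $C_1\tau_k$ has a larger criterion value than the set of $t_k$. By (1) and Assumption 2, any point that does at least as well as $t_k$ is then within $C_22^{-k}$ of $\theta^*$, where

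$$
C_2=L\big\{e^2C_1(L\sqrt d+1)+1\big\}.
$$

If $\|\vartheta_{k-1}-\theta^*\|_\infty\le C_22^{-(k-1)}$, then $t_k$ is a candidate at level $k$, so the same bound holds at level $k$. It holds at level $0$, and $n2^{-k}\ge n^{1/4}/2$ at all levels. By induction,

$$
\mathbb P(\theta^*\notin B_{\vartheta_K})\le C/n. \tag{7}
$$

Each level has a bounded number of candidates. In the unknown case, localization therefore uses at most $C(n^{3(1+\gamma)/4}+n^{3/4}\log n)$ calls. This is at most $N/2$ when $C_0$ is large. The remaining steps use $d+2$ batches, which total at most $N/2$ calls.

**Part 2: reduction to a fixed box.** For $\vartheta\in\mathcal T_K$, let $\widehat\pi^\vartheta$ be the output of the remaining steps when they are run at $\vartheta$. Let $\pi_n^\vartheta$ be the posterior conditioned on $B_\vartheta$, so that $d_{\rm TV}(\pi_n,\pi_n^\vartheta)=\pi_n(B_\vartheta^c)$.

Given the data, $\vartheta_K$ is independent of $\theta^*$. Hence $\mathbb E\,\pi_n(B_{\vartheta_K}^c)$ equals the probability in (7). It follows that

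$$
\mathbb E\,d_{\rm TV}(\widehat\pi,\pi_n)\le\frac Cn+\sum_{\vartheta\in\mathcal T_K}\pi(B_\vartheta)\,\mathbb E\big[d_{\rm TV}(\widehat\pi^\vartheta,\pi_n^\vartheta)\,\big|\,\theta^*\in B_\vartheta\big].
$$

The boxes have bounded overlap, so $\sum_\vartheta\pi(B_\vartheta)\le C$. It remains to bound each conditional expectation by Proposition 1, with ${\rm diam}\,B_\vartheta\le Cr$.

**Part 3: known boundary.** Here $a=0$.

If $N\le n$, apply Lemma 4 to the observed data at any $\theta\in B_\vartheta$. The errors of $b_\vartheta$ and $v$ are at most $Cr$, so $\varepsilon\le C(n^{-1/3}+rn^{1/3})\le Cn^{-1/3}$.

If $N>n$, apply Lemma 4 at $\vartheta$ and use the Lipschitz continuity of $m$. This gives $\varepsilon\le C(N^{-1/3}+r)$.

The upper bound in Theorem 1 follows in both cases.

**Part 4: unknown boundary.** For large $C_0$ we have $n\rho\le1$, $\sqrt\rho\le1/2$, $\delta\le1$ and $M\delta\ge1$. Lemma 3 and Taylor's theorem give

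$$
\mathbb E\|\widehat g_\vartheta-g_\vartheta\|_1\le C\rho,\qquad\mathbb E\|v-\nabla_\theta g_\vartheta\|_1\le C\sqrt\rho.
$$

Therefore $a=\sup_{\theta\in B_\vartheta}\|b_\theta-g_\theta\|_1$ satisfies

$$
\mathbb Ea\le C(\rho+r\sqrt\rho+r^2)\le C(\rho+n^{-3/2}).
$$

Lemma 4, applied conditionally on $\widehat g_\vartheta$ and $v$, gives $\mathbb E\|\widehat m-m(\vartheta)\|\le C(N^{-1/3}+\sqrt\rho)$.

Now apply Proposition 1 conditionally on the simulations, with $\varepsilon=\|\widehat m-m(\vartheta)\|+Cr$. The risk is at most

$$
C\big(n\rho+n^{-1/2}+N^{-1/3}+\sqrt\rho\big).
$$

The last two terms are absorbed by the first two, because $\sqrt\rho\le n^{-1/2}$ and

$$
N^{-1/3}=(n/N)^{1/3}(n^{-1/2})^{2/3}\le n\rho+n^{-1/2}.
$$

For $N<C_0n^{1+\gamma}$, the bound on $\mathcal R_{\mathcal G}$ holds because the risk is at most one. This proves Theorem 2. ∎

### B.3 Proof of the lower bounds in Theorem 1

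Throughout, $d=1$, the prior is uniform and $n$ is large.

**Part 1: the term $n^{-1/2}$.** Fix $h\in\mathcal G$ and reveal it to the procedure. Cut $[0,1]^q$ into $J\ge(n+N)^2$ equal slabs, and cut each slab into two halves. Let $\zeta$ equal $s_j$ on one half of slab $j$ and $-s_j$ on the other, where the $s_j$ are independent fair signs. Take

$$
g_\theta=\theta+h,\qquad f_\theta=e^{\theta+h(u)}\big(1+\theta\zeta(u)/4\big).
$$

These models satisfy Assumptions 1 and 2.

The slab of each draw is uniform, regardless of the parameter and the signs. With probability at least $1/2$, all $n+N$ slabs are distinct. Condition on this event. Each draw then involves a fresh sign. For a draw at $\theta$, the value $\zeta(U)$ is independent of $(U,Y)$ and equals $1$ with probability $(1+\theta/4)/2$.

Let $Z$ be the number of observed points with $\zeta(U_i)=1$. Given $\theta^*$ and everything the procedure sees, $Z$ is binomial with parameters $n$ and $(1+\theta^*/4)/2$.

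Put $T=\min_i(Y_i-h(U_i))$. This lies in $[1/n,1]$ with probability at least $1-2/n$, and in that case the posterior density is

$$
\pi^Z(t)\propto e^{nt}(1+t/4)^Z(1-t/4)^{n-Z}\,\mathbf 1\{0\le t\le T\}.
$$

Its logarithmic derivative lies in $[n/2,2n]$.

Let $Z'$ be a conditionally independent copy of $Z$. The derivative of $\log(\pi^Z/\pi^{Z'})$ has constant sign and magnitude at least $|Z-Z'|/2$. By the triangle inequality and Lemma 5, conditionally,

$$
2\,\mathbb E\,d_{\rm TV}(\widehat\pi,\pi^Z)\ge\mathbb E\,d_{\rm TV}(\pi^Z,\pi^{Z'})\ge c\,\mathbb E|Z-Z'|/n\ge c'n^{-1/2}.
$$

This proves the bound $cn^{-1/2}$ for both $\mathcal R_{\rm known}$ and $\mathcal R_{\mathcal G}$.

**Part 2: the term $(n+N)^{-1/3}$.** By Part 1, we may assume $N\le n^{3/2}$. Let $\delta=1/J$ with $J=\lceil C'(n+N)^{1/3}\rceil$, where $C'$ is a large constant.

Choose a smooth $\Phi$ supported in $[0,1]$, with $|\Phi|,|\Phi'|,|\Phi''|\le1$ and with $\Phi'=c_1>0$ on $[1/8,5/8]$. For $\xi\in\{0,1\}^J$, put

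$$
G_\xi(t)=e^{-t}+\delta^2\sum_{j=0}^{J-1}\xi_j\,\Phi(t/\delta-j).
$$

Let $U$ be uniform, and let $Y$ be independent of $U$ with Lebesgue density $-G_\xi'(y)\mathbf 1\{y\ge\theta\}/G_\xi(\theta)$. For small $\delta$, Assumptions 1 and 2 hold with $g_\theta=\theta$ and $L=10$.

With $T=\min_iY_i\le1$, the posterior density is proportional to $G_\xi(t)^{-n}$ on $[0,T]$. Its logarithmic derivative $-nG_\xi'/G_\xi$ lies in $[n/2,2n]$.

Let $\xi$ and $\xi'$ differ only in coordinate $j$. At any parameter, the ratio of their densities is $1+O(\delta)$ on a window of probability $O(\delta)$, and is $1+O(\delta^2)$ elsewhere. The Kullback–Leibler divergence per draw is therefore at most $C\delta^3$.

Fix $\theta^*\in\delta(j+[1/4,3/8])$. By the chain rule and Pinsker's inequality, the two laws of everything the procedure sees are within total variation $1/4$ when $C'$ is large.

Since $n\delta\to\infty$, with probability at least $3/4$ we have $[T-1/n,T]\subset\delta(j+[1/8,5/8])$. On this interval, $-G'/G$ equals $1$ for one model and is at most $1-c_1\delta/2$ for the other. By Lemma 5, the two posteriors are then at distance at least $c\delta$.

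Integrating the triangle inequality against the minimum of the two laws shows that the two expected losses at $\theta^*$ sum to at least $c\delta/2$. The admissible values of $\theta^*$, over all $j$, have prior mass $1/8$. Averaging over $\xi$ and $\theta^*$ gives a risk of at least $c'\delta$. ∎

### B.4 Proof of Theorem 3

In the shift model, let $T=\min_i(Y_i-h(U_i))=\theta^*+W_{\min}$. The posterior is $\Pi_{T\wedge1}$, where $\Pi_t$ has density proportional to $e^{ns}$ on $[0,t]$.

#### Part (i)

Take a procedure whose risk is at most $\kappa$ for every $h\in\mathcal G$. We may assume that it begins by permuting the data at random.

**Step 1: reading off the edge.** Let $\widehat t$ be a median of $\widehat\pi$, and put $\widehat T=n^{-1}\log(2e^{n\widehat t}-1)$. Suppose that $T\le1$ and $z=d_{\rm TV}(\widehat\pi,\Pi_T)\le1/4$.

The distribution function $F$ of $\Pi_T$ satisfies $|F(\widehat t)-1/2|\le z$, and

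$$
e^{n\widehat T}=1+2F(\widehat t)\,(e^{nT}-1).
$$

So $e^{n(\widehat T-T)}$ lies between $1$ and $2F(\widehat t)$, which gives $n|\widehat T-T|\le4z$. In all cases,

$$
\min\{1,n|\widehat T-T|\}\le4\,d_{\rm TV}(\widehat\pi,\pi_n)+\mathbf 1\{T>1\}. \tag{8}
$$

**Step 2: running the procedure on artificial data.** The boundary estimator sets aside $N$ of its draws as a table. It answers the procedure's $j$th call, at any parameter $t$, by adding $t$ to the last coordinate of the $j$th table entry. It also draws $\theta\sim{\rm Unif}[0,1/2]$. Let $\mathcal F$ denote the table and $\theta$.

For any $n$ points $x_1,\dots,x_n$, add $\theta$ to their last coordinates, run the procedure, and record $Q=n(\widehat T-\theta)$. For a point $x=(u,y)$, write $z(x)=n(y-h(u))$. Define

$$
\Lambda=\min\big\{1,\,|Q-\min_iz(x_i)|\big\}.
$$

When the points are i.i.d. from $P_0$, put $\kappa_{\mathcal F}=\mathbb E[\Lambda\mid\mathcal F]$. By (8),

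$$
\mathbb E\,\kappa_{\mathcal F}\le8\kappa+e^{-n/2}. \tag{9}
$$

**Step 3: the influence of a planted point.** Fix $x_1=x$ with $z(x)\ge0$, and let the other $n-1$ points be i.i.d. from $P_0$. Define

$$
\psi(x)=\mathbb E[\Lambda\mid\mathcal F,x],\qquad\chi(x)=\mathbb E\big[\Lambda\,\mathbf 1\{z(x)=\min_iz(x_i)\}\mid\mathcal F,x\big].
$$

For i.i.d. points, exactly one attains the minimum almost surely. By symmetry,

$$
\int\chi\,dP_0=\kappa_{\mathcal F}/n. \tag{10}
$$

Given $\mathcal F$, the variables $\psi(x_i)-\kappa_{\mathcal F}$ are the projections of $\Lambda-\kappa_{\mathcal F}$ onto the individual points. They are mutually orthogonal (Hájek, 1968), so

$$
n\int(\psi-\kappa_{\mathcal F})^2\,dP_0\le{\rm Var}(\Lambda\mid\mathcal F)\le\kappa_{\mathcal F}.
$$

If $\kappa_{\mathcal F}\le1/256$, Chebyshev's inequality yields

$$
P_0(\psi>1/128)\le256^2\,\kappa_{\mathcal F}/n. \tag{11}
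$$

The factor $1/n$ in (11) is what allows us to scan order $n$ heights below.

With probability at least $e^{-1/8}\ge7/8$, all the other points have $z>1/8$. Markov's inequality then gives two implications, conditionally on $\mathcal F$:

- (a) If $z(x)\ge1/8$ and $\psi(x)\le1/128$, then $\mathbb P(Q\le1/16)\le1/8+16\psi(x)\le1/4$.
- (b) If $0\le z(x)<1/8$ and $\chi(x)\le1/256$, then $\mathbb P(|Q-z(x)|>8\chi(x))\le1/8+1/8=1/4$.

Call $x$ *regular* if it satisfies the hypotheses of (a) or (b).

**Step 4: the scan.** Let $k$ be the smallest odd integer with $k\ge16\log n$. The estimator forms $k$ independent background samples of size $n-1$. This takes at most $20n\log n$ further draws.

For a planted point $x$, let $\widehat Q(x)$ be the median of the $k$ resulting values of $Q$. The runs share the table and use independent internal randomness. By Hoeffding's inequality, a regular point satisfies the following outside an event of conditional probability $e^{-k/8}\le n^{-2}$:

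$$
\widehat Q(x)>1/16\ \text{ in case (a)},\qquad|\widehat Q(x)-z(x)|\le8\chi(x)\le1/32\ \text{ in case (b)}. \tag{12}
$$

Draw $V\sim{\rm Unif}[0,1]$, and consider the grid of heights $(j+V)/(32n)$, $j\in\mathbb Z$, in $[0,1+1/(32n)]$. For each $u$, scan the grid downward and stop at the first $y$ with $\widehat Q(u,y)\le1/16$. Output

$$
\widehat h(u)=y-\widehat Q(u,y)/n.
$$

If the scan never stops, output zero.

Suppose that all grid points over $u$ with $z\ge0$ are regular and satisfy (12). The scan does not stop while $z\ge1/8$. It stops no later than the grid point with $0\le z<1/32$. At the stopping point $x$, we thus have

$$
n|\widehat h(u)-h(u)|=|z(x)-\widehat Q(x)|\le8\chi(x).
$$

In particular, the behavior of the procedure on planted points below the boundary plays no role.

A point with $z\ge0$ that is not regular has $\psi>1/128$ or $256\chi>1$. The grid has $O(n)$ points. Consequently,

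$$
\mathbb E\big[\min\{1,n|\widehat h(u)-h(u)|\}\mid\mathcal F,V\big]\le\frac Cn+\sum_{y:\,z(u,y)\ge0}\Big(\mathbf 1\{\psi(u,y)>1/128\}+256\,\chi(u,y)\Big).
$$

Averaging over $V$ and $u$ turns the sum into $32n$ times a Lebesgue integral. The Lebesgue density of $P_0$ is at least $e^{-2}$ on the region of integration. By (10) and (11), the conditional risk is at most $C(\kappa_{\mathcal F}+1/n)$ when $\kappa_{\mathcal F}\le1/256$. The same bound is trivial when $\kappa_{\mathcal F}>1/256$. Taking expectations and using (9) proves (i).

#### Part (ii)

We may assume $n\ge10$. Choose an estimator $\widehat h$ with values in $[0,1]$ and risk at most $2\kappa$, and compute it from $N$ calls at zero. Put

$$
\Delta=h-\widehat h,\qquad\kappa_0=\int\min\{1,n|\Delta|\}\,du.
$$

We have $\mathbb P(\kappa_0>1/20)\le40\kappa$. From now on we condition on $\theta^*$ and on an estimate with $\kappa_0\le1/20$.

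The residuals are $R_i=Y_i-\widehat h(U_i)=\theta^*+W_i+\Delta(U_i)$. The density of $R_i-\theta^*$ is at most $1$ everywhere, at most $1/20$ below $-1/n$, and at least $0.3$ on $[1/n,1]$.

Let $\widetilde t$ minimize $\#\{i:R_i<t\}-nt/6$ over $t\in\{0,1/n,\dots,1\}$. Compare the grid point nearest to $\theta^*$ with a grid point $j$ steps away. The number of residuals between them is binomial. Its mean is at least $0.3(j-2)$ on the right and at most $j/20+2$ on the left. Chernoff bounds and a union bound give

$$
\mathbb P(n|\widetilde t-\theta^*|>s)\le Ce^{-cs}.
$$

Take $s=C\log(e/\kappa)$ with $C$ large, and define

$$
\widehat T=\min\{R_i:R_i\ge\widetilde t-(s+1)/n\}.
$$

The procedure returns $\Pi_{\widehat T}$, with $\widehat T$ clipped to $[0,1]$. Here $\Pi_0$ is the point mass at zero, and $\min\emptyset=1$.

Call $i$ *bad* if $|\Delta(U_i)|>1/n$. Outside an event of probability $C\kappa+(5s+4)\kappa_0$, the following all hold:

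- $|\widetilde t-\theta^*|\le s/n$;
- $W_{\min}\le s/n$;
- no bad index has $W_i\le s/n$ or $|R_i-\theta^*|\le(2s+2)/n$.

In that case every index that is not bad is eligible in the definition of $\widehat T$. The minimizer of $W_i$ is one of them, and its residual is at most $\theta^*+(s+1)/n$. Every eligible bad index has a larger residual. So $\widehat T$ is attained at an index that is not bad and has $W_i\le(s+2)/n$. Therefore

$$
n|\widehat T-T|\le\sum_i\min\{1,n|\Delta(U_i)|\}\,\mathbf 1\{W_i\le(s+2)/n\}.
$$

The right-hand side has expectation at most $(s+2)\kappa_0$.

For $0\le t<t'\le1$ with $t'\ge1/n$,

$$
d_{\rm TV}(\Pi_t,\Pi_{t'})=\frac{1-e^{-n(t'-t)}}{1-e^{-nt'}}\le2n(t'-t).
$$

Under the prior, $\mathbb P(T<1/n)\le1/n\le\kappa$. Averaging over $\theta^*$ and $\widehat h$ gives a risk of at most $Cs\kappa$. ∎

### B.5 Proof of Theorem 4

The upper bound is Theorem 2. For the lower bound, we first bound $\mathcal B_{\mathcal G}$ by Assouad's method. Choose a base function $h_0$ and an exponent $\beta$ as follows, so that $\gamma=q/\beta$ in each case.

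| Class | $h_0(u)$ | Exponent |
|---|---|---|
| Hölder | $0$ | the given $\beta$ |
| Convex | $\sum_ju_j^2/(2q)$ | $\beta=2$ |
| Monotone | $\sum_ju_j/(2q)$ | $\beta=1$ |

Partition $[0,1]^q$ into cubes of side $w=1/\lceil M^{1/(\beta+q)}\rceil$. Let $\phi_j$ be the copy in cube $j$ of a fixed smooth nonzero bump with values in $[0,1]$ and support in the open unit cube. For $\xi\in\{0,1\}^{w^{-q}}$, set

$$
h_\xi=h_0+a\sum_j\xi_j\phi_j,\qquad a=c\min\{w^\beta,1/n\}.
$$

For small $c$, every $h_\xi$ belongs to $\mathcal G$. Indeed, the perturbation has small Hölder norm, small Hessian or small gradient in the three cases.

Flipping one coordinate of $\xi$ changes the law of $M$ draws by at most $Maw^q\le1/2$ in total variation. It changes the function by $naw^q$ times a positive constant in the metric $\int\min\{1,n|\cdot|\}$. Summing the two-point bounds over the cubes gives

$$
\mathcal B_{\mathcal G}(n,M)\ge c\,na\ge c'\min\{1,nM^{-1/(1+\gamma)}\}.
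$$

Take $M=N+\lceil20n\log n\rceil\le C\max\{N,n^{1+\gamma}\}$. Theorem 3(i) then yields

$$
\mathcal R_{\mathcal G}(n,N)+1/n\ge c\min\{1,nN^{-1/(1+\gamma)}\}.
$$

The bound $\mathcal R_{\mathcal G}\ge cn^{-1/2}$ from Theorem 1 absorbs the term $1/n$ and supplies the remaining term of the rate. ∎

### B.6 Auxiliary lemmas

**Lemma 2 (Comparison of sets).** Consider $M$ i.i.d. draws whose $\mu$-density lies in $[1/(2L),2L]$ on a set $S$ and vanishes elsewhere. Write $D(A)=\mu(A\triangle S)$ and $C_1=84L^2$. Let $\mathcal A$ be a finite family of sets, and suppose $D(A_0)\le t$. Outside an event of probability

$$
e^{-Mt}+\sum_{A\in\mathcal A:\,D(A)>C_1t}e^{-cMD(A)},
$$

every $A\in\mathcal A$ with $D(A)>C_1t$ satisfies $\Gamma(A)>\Gamma(A_0)$.

*Proof.* With $a=\mu(A\setminus S)$ and $b=\mu(S\setminus A)$,

$$
\Gamma(A)-\Gamma(S)=a-b+4L\,\mathbb P_M(S\setminus A).
$$

The count $M\mathbb P_M(S\setminus A)$ is binomial, with mean between $Mb/(2L)$ and $2LMb$.

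The event $\Gamma(A)-\Gamma(S)\le D(A)/4$ requires $4L\,\mathbb P_M(S\setminus A)\le(5b-3a)/4$. This forces $b\ge3D(A)/8$, and it forces the count to be at most $5/8$ of its mean. By the Chernoff bound, the event has probability at most $e^{-cMD(A)}$.

For $A_0$, the count exceeds $5LMt$ with probability at most $\exp\{2LMt(e-1)-5LMt\}\le e^{-Mt}$. Otherwise $\Gamma(A_0)-\Gamma(S)\le21L^2t=C_1t/4$. A union bound completes the proof. ∎

**Lemma 3 (Boundary estimation).** Under the assumptions of Theorem 2, the estimator of Section 3.1 satisfies

$$
\mathbb P(\|\widehat g_t-g_t\|_1>s)\le2e^{-cMs}\qquad\text{for all }s\ge CM^{-1/(1+\gamma)}.
$$

In particular, $\mathbb E\|\widehat g_t-g_t\|_1\le CM^{-1/(1+\gamma)}$.

*Proof.* With $\eta=M^{-1/(1+\gamma)}$, the net has log-cardinality at most $C\eta^{-\gamma}=CM\eta$. Apply Lemma 2 at level $s/(e^2C_1)$, with $A_0$ given by a nearest element of the net, and use (1). For $s\ge C\eta$, the exponent in the sum dominates the log-cardinality. Integrating the tail gives the second claim. ∎

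**Lemma 4 (Mean score).** Suppose Assumptions 1 and 2 hold. Let (3) be computed from $M$ i.i.d. draws from $P_\theta$, with nonrandom functions $b:[0,1]^q\to[0,2]$ and $v$, where $\|v(u)\|\le L$. Let $1/M\le\delta\le1$ and $a=\|b-g_\theta\|_1$. Then

$$
\big(\mathbb E\|\widehat m-m(\theta)\|^2\big)^{1/2}\le C\Big\{\delta+\frac a\delta+\|v-\nabla_\theta g_\theta\|_1+(M\delta)^{-1/2}\Big\}.
$$

*Proof.* In $\mathbb E\widehat m$, replacing $b$ by $g_\theta$ costs at most $Ca/\delta$. Replacing $v$ by $\nabla_\theta g_\theta$ then costs at most $C\|v-\nabla_\theta g_\theta\|_1$. Since $f_\theta e^{-y}$ is Lipschitz in $y$, Lemma 1 shows that the result is within $C\delta$ of $m(\theta)$.

The indicator in (3) has probability at most $C(\delta+a)$, so the total variance is at most $C(\delta+a)/(M\delta^2)$. As $M\delta\ge1$, its square root is at most $C\{(M\delta)^{-1/2}+a/\delta\}$. ∎

**Lemma 5 (Separation of posteriors).** Let $\nu_1,\nu_2$ be probability densities on $[0,T]$, where $T\ge1/n$, with logarithmic derivatives in $[n/2,2n]$. Suppose that $(\log(\nu_1/\nu_2))'$ has constant sign and magnitude at least $n\eta$ on $[T-1/n,T]$. Then $d_{\rm TV}(\nu_1,\nu_2)\ge c\eta$ for a universal constant $c>0$.

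*Proof.* Normalization gives $\nu_j(T)\ge n/2$, so both densities are at least $ne^{-2}/2$ on $[T-1/n,T]$. On at least half of this interval, $|\log(\nu_1/\nu_2)|\ge\eta/4$. Integrating

$$
|\nu_1-\nu_2|\ge\min(\nu_1,\nu_2)\,|\log(\nu_1/\nu_2)|
$$

over that half proves the claim. ∎
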